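# What Are Self-Confounded Logs Worth? Observational vs. Experimental Data When a Targeting Model Trains on Its Own Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confounding that exaggerates differences in treatment effects can improve targeting. Fernández-Loría and Provost (2025) show that a confounded model beats an experimental one when $\rho+\sqrt\gamma<1$, where $\rho$ is its boundary bias and $\gamma$ is the ratio of the two models' variances. We ask what happens when the confounded logs are produced by the model being trained on them. For a linear score under latent-index selection, the criterion becomes $\rho^2+\gamma<1$. When $|\rho|<1$, a logged observation is asymptotically worth $1-\rho^2$ unconfounded ones, so exaggeration is as costly as attenuation. We find the rate of learning for every other value of $\rho$. With many weak features, which need not be Gaussian, we obtain the whole learning curve in closed form and show that it crosses the experimental curve at most once. Estimating a single scalar on a negligible fraction of the data removes the loss.

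**Keywords:** causal decision making • confounding bias • retraining • learning curves • treatment assignment

## 1. Introduction

Models that allocate advertisements, discounts, or outreach are routinely retrained. The current model sets how intensively each kind of individual is treated. A platform, a caseworker, or the individual then settles who is actually treated, using information the model never sees. The resulting records become the next training set.

Such records are confounded, but they may still support good decisions. Fernández-Loría and Provost (2025), henceforth FP, compare an observational model (OM) with an experimental model (EM). Their Theorem 1 says that OM makes better decisions when

$$\rho<1-\sqrt\gamma. \tag{1}$$

Here the boundary bias $\rho$ (their $b/m$) is the fraction of the distance to the decision threshold that confounding removes, and $\gamma$ is the variance of OM relative to EM. A negative $\rho$ means that differences in effects are exaggerated, and by (1) this always helps.

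FP observe that targeting systems confound their own data, but their analysis holds the selection mechanism fixed. Under retraining, the bias follows the model's current ranking, mistakes included. How much is a logged observation worth then?

This paper makes four contributions.

1. **An exchange rate.** For $|\rho|<1$, self-generated logs have efficiency exactly $1-\rho^2$, and (1) is replaced by $\rho^2+\gamma<1$. We also determine the behavior at and beyond both critical values $\rho=\pm1$.
2. **The whole learning curve.** With many weak features, we solve the retraining dynamics for every $\rho$. Any nonzero bias hurts at every sample size, and each logged observation is worth less than the one before it.
3. **A repair.** Estimating one scalar restores the unconfounded learning curve, however strong the confounding.
4. **The role of the features.** In fixed dimension, the symmetry we assume cannot be dropped for any feature distribution. In high dimension, independent features suffice.

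Section 2 gives the setting and reviews related work. Section 3 derives the exchange rate, and Section 4 derives the learning curve. Section 5 presents the repair, and Section 6 discusses implications and limits. All proofs are in the appendices.

## 2. Causal Estimation from Self-Generated Logs

Individuals are independent draws of $(X,\xi,Y^0,Y^1)$, where $Y^0,Y^1$ are potential outcomes and $\xi$ is unobserved. The features $X\in\mathbb R^d$ have mean zero and identity covariance. The conditional average treatment effect (CATE) is $h(x)=h_0+\theta^\top x$, with $\theta\ne0$.

A *ranking* is a unit vector $u$, which orders individuals by the score $u^\top x$. The correct ranking is $e=\theta/|\theta|$. We write $P=I-ee^\top$, so that $Pu$ is the erroneous part of $u$.

### 2.1. Selection and Confounding

**Assumption 1: Score-Driven Selection.** When $u$ is deployed, $T=\mathbf 1[\mu(u^\top X)+\xi>0]$ and we observe $Y=Y^T$. The function $\mu$ is nondecreasing, and $\xi$ is continuously distributed and independent of $X$. The propensity $\pi(z)=\mathbb P[\mu(z)+\xi>0]$ is known and bounded away from zero and one.

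For example, a firm may set treatment quotas by score and leave the choice of recipients to someone else.

**Assumption 2: Additive Confounding.** For $j=0,1$,

$$\mathbb E[Y^j\mid X,\xi]=f(X)+j\,h(X)+\phi_j(\xi),\qquad \mathbb E[\phi_j(\xi)]=0.$$

The variables $X,Y^0,Y^1$ have finite moments of all orders, and $\mathrm{Var}[Y^j\mid X,\xi]$ is bounded away from zero. Also $\mathbb P[Y^j=0]=0$, which holds for a binary outcome once it is centered.

FP take $\phi_j$ linear and $\xi$ symmetric and log-concave. We need neither restriction. As usual in selection models (Heckman 1979), the confounded estimand is

$$\mathbb E[Y\mid T=1,X]-\mathbb E[Y\mid T=0,X]=h(X)+B(u^\top X),$$

where $B(z)=\mathbb E[\phi_1(\xi)\mid \xi>-\mu(z)]-\mathbb E[\phi_0(\xi)\mid \xi\le-\mu(z)]$ is bounded.

**Assumption 3: Spherical Features.** We have $d\ge2$, $\mathbb P[X=0]=0$, and the law of $X$ is invariant under orthogonal maps.

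Whitened Gaussian features are an example. Section 4 replaces this assumption.

### 2.2. Retraining and Decision Quality

The transformed outcome $Z=TY/\pi-(1-T)Y/(1-\pi)$, with $\pi=\pi(u^\top X)$, has the confounded estimand as its conditional mean. Starting from any $\hat\theta_0\ne0$, OM regresses $Z$ on $X$ over all its logs, using the known feature covariance:

$$\hat\theta_n=\frac1n\Big(\hat\theta_0+\sum_{t=1}^nX_tZ_t\Big),\qquad u_n=\frac{\hat\theta_n}{|\hat\theta_n|}. \tag{2}$$

Individual $t$ is handled under $u_{t-1}$. EM applies the same estimator to $n_E$ randomized individuals. This is the special case in which $\xi$ is an independent coin and $B=0$.

Under Assumption 3, $\mathbb E[X\mid u^\top X]=(u^\top X)u$. Writing $\mathbb E_u$ for expectation when $u$ is deployed, we get

$$\mathbb E_u[XZ]=|\theta|\,(e-\rho u),\qquad \rho=-\frac{\mathbb E[(e^\top X)B(e^\top X)]}{|\theta|}. \tag{3}$$

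At $u=e$, the expected fitted slope is $(1-\rho)\theta$. Every individual's margin from a budget cutoff is therefore multiplied by $1-\rho$. Thus $\rho$ is FP's boundary bias, and it is the same for everyone.

We measure quality by $Q_n=e^\top u_n$, the correlation between the score and the CATE. Under Assumption 3, for any cutoff $c$,

$$\mathbb E\big[(h(X)-h_0)\mathbf 1[u^\top X>c]\big]=(e^\top u)\;\mathbb E\big[(h(X)-h_0)\mathbf 1[e^\top X>c]\big].$$

So at every budget, $Q_n$ is the fraction of the attainable gain over random targeting that the model delivers. We call $1-Q_n$ the *shortfall*.

### 2.3. Closely Related Work

Criterion (1) builds on Friedman (1997) and Fernández-Loría and Provost (2022). Fernández-Loría, Hou, and Loría (2026) show that, for a given error distribution, bias aligned with the effects improves prioritization at every budget. FP's Theorem 2 gives conditions under which confounding preserves rankings. Those conditions imply that treatment propensities already order individuals by their effects, or in reverse. Here the initial ranking is arbitrary.

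The closest work on retraining is Hardt (2026). He proves that the noiseless iteration $u\mapsto(e-\rho u)/|e-\rho u|$ converges to $e$ for every $\rho\le0$, from every start except $-e$. He also identifies the feedback strength from two population updates. The principle that normalized retraining finds the true direction is therefore his, and the half-angle coordinate in our Lemma A.2 appears in his proof. Our question is how much data this costs. Cutler et al. (2024) and Gao et al. (2026) prove central limit theorems in the performative framework of Perdomo et al. (2020), for averaged iterates under weak feedback and for a fixed number of rounds, respectively. Li et al. (2021) and Spiegler (2023) study other ways in which decisions shape their own confounding. To our knowledge, none of these gives the comparison with experiments or the learning curve below.

Several of our tools are classical.

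- The argument for (3) is that of Brillinger (1982) and Li and Duan (1989).
- Near $e$, recursion (2) is a stochastic approximation with a mistuned gain. The factor $t(2-t)$ of Lai and Robbins (1979), at $t=1-\rho$, anticipates our constant, and three-regime behavior is familiar from urns (Freedman 1965). That local theory does not show that (2) reaches $e$, and it does not apply when $\rho\ge1$.
- Differential-equation limits for online learning go back at least to Saad and Solla (1995). Gheissari and Jagannath (2025) prove their universality over product distributions for stochastic gradient descent. Our drift is singular at the starting point, so we give a direct proof.

## 3. Bias and Variance Under Retraining

Let $\Gamma=|\theta|^{-2}P\,\mathrm{Cov}_e(XZ)\,P$ and $v=\operatorname{tr}\Gamma$, and let $v_E$ be the corresponding quantity for the experiment. If the logs are treated as an ordinary sample, the variance ratio is

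$$\gamma=\frac{v/n}{v_E/n_E}.$$

### 3.1. Frozen Logs

Suppose first that all logs come from one fixed ranking $u$. By (3), $\hat\theta_n\to|\theta|(e-\rho u)$, which points the wrong way whenever $\rho\neq0$ and $u\ne\pm e$.

In the favorable case $u=e$ and $\rho<1$, the central limit theorem gives $\sqrt n\,Pu_n\Rightarrow\mathcal N(0,\Gamma/(1-\rho)^2)$. A logged observation is then worth $(1-\rho)^2$ unconfounded ones with the same noise level. OM wins when $(1-\rho)^2>\gamma$, which is (1).

### 3.2. Self-Generated Logs

**Theorem 1.** *Under Assumptions 1–3, the following hold for every initial model.*

*(a) If $\rho<1$, then $u_n\to e$ almost surely.*

*(b) If $|\rho|<1$, then*

$$\sqrt n\,Pu_n\Rightarrow\mathcal N\Big(0,\frac{\Gamma}{1-\rho^2}\Big),\qquad n\,\mathbb E[1-Q_n]\to\frac{v}{2(1-\rho^2)}.$$

*(c) If $\rho=-1$, then $\sqrt{n/\log n}\,Pu_n\Rightarrow\mathcal N(0,\Gamma/4)$. If $\rho<-1$, then $n^{1/(1-\rho)}Pu_n$ converges almost surely to a finite, nonzero random vector.*

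*(d) If $\rho\ge1$, then*

$$\mathbb E\Big|\frac\rho n\sum_{t<n}u_t-e\Big|^2=O(1/n).$$

*In particular, the average quality of the deployed models tends to $1/\rho$. For $\rho=1$, their expected average shortfall has exact order $n^{-1/2}$.*

**Corollary 1.** *Let $\rho<1$, and let $n,n_E\to\infty$ with $\gamma>0$ fixed. OM eventually has the smaller expected shortfall if*

$$\rho^2+\gamma<1, \tag{4}$$

*and EM eventually does if $\rho^2+\gamma>1$.*

Table 1 converts each rate in Theorem 1 into an equivalent unconfounded sample size.

**Table 1.** What $n$ Logged Observations Are Worth

| Boundary bias | Frozen at the correct ranking | Self-generated |
|---|---|---|
| $\rho<-1$ | $(1-\rho)^2n$ | order $n^{2/(1-\rho)}$ |
| $\rho=-1$ | $4n$ | $4n/\log n$ |
| $-1<\rho<1$ | $(1-\rho)^2n$ | $(1-\rho^2)n$ |
| $\rho=1$ | no signal | order $\sqrt n$ |
| $\rho>1$ | ranking reversed | bounded |

### 3.3. Implications for Decision Making

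Criterion (4) is consistent with FP's theorem. Confounding still multiplies margins by $1-\rho$. However, the proof shows that feedback also multiplies the variance of $P\hat\theta_n$ by $(1-\rho)/(1+\rho)$. Inserting that variance into (1) gives (4). Three scenarios result.

1. **Moderate bias costs a constant factor, whatever its sign.** With 50% exaggeration, a frozen log is worth 2.25 unconfounded observations. A self-generated log is worth 0.75.
2. **Exaggeration of 100% or more slows the rate of learning.** An experiment whose size is any fixed fraction of the logs eventually wins.
3. **Bias that reverses the ranking prevents convergence.** The deployed models still beat random targeting on average, and their average points in the right direction up to an error of order $n^{-1/2}$.

Both the symmetry and the dimension requirement in Assumption 3 are needed.

**Proposition 1.** *(a) Let $d\ge2$, and let $X$ be standardized, with all moments finite, but not spherical. There is a model satisfying Assumptions 1 and 2, with normal $\xi$, linear $\phi_j$, and arbitrarily small $\sup|B|/|\theta|$, in which $\mathbb P[u_n\to e]=0$.*

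*(b) If $d=1$, $X$ is symmetric, and $\rho<-1$, then a wrong initial ranking persists forever with positive probability.*

## 4. Learning Curves with Many Weak Features

Theorem 1 mainly describes models that are already accurate. Decisions to buy data are made earlier, and FP propose making them by extrapolating learning curves. We now compute the curve.

**Assumption 4: Many Weak Features.** Consider a sequence of models satisfying Assumptions 1 and 2, with $d\to\infty$, $\eta=|\theta|\to0$, and $|\hat\theta_0|$ bounded.

- The coordinates of $X$ are independent, and $\|e\|_\infty\to0$.
- The coordinates of $X$, the outcomes, and $f(X)/\eta$ have uniformly bounded moments of each order.
- $\mathrm{Var}[Y^j\mid X,\xi]\to\sigma^2>0$ uniformly.
- The law of $\xi$ and the quantities $\mu$, $h_0/\eta$, and $\phi_j/\eta$ are fixed. The function $B^\circ=B/\eta$ has bounded first and second derivatives.

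Thus effects, confounding, and any baseline not yet regressed out are small relative to outcome noise. The features may be binary. If $\hat\theta_n=0$, any ranking may be deployed. With $G$ standard normal and $\chi=1/\pi+1/(1-\pi)$, we now set

$$\rho=-\mathbb E[G\,B^\circ(G)],\qquad v=d\sigma^2\eta^{-2}\,\mathbb E[\chi(G)].$$

Define a curve $\alpha\mapsto N_\rho(\alpha)$ through a parameter $s>0$:

$$V(s)=\frac12\int_0^s\exp((1-\rho)t)\,dt,\qquad W(s)=\frac12\int_0^s\exp(-(1+\rho)t)\,dt,$$

$$\alpha=\frac12\int_0^s\big(V(t)+W(t)\big)\,dt,\qquad N_\rho(\alpha)=\frac{(V(s)-W(s))^2}{4V(s)W(s)}. \tag{5}$$

**Theorem 2.** *Under Assumption 4, for every $\rho\in\mathbb R$ and $\alpha>0$,*

$$Q_{\lfloor\alpha v\rfloor}\to\sqrt{\frac{N_\rho(\alpha)}{1+N_\rho(\alpha)}}\quad\text{in probability.}$$

*Moreover, $N_\rho(0+)=0$ and*

$$N_\rho'(\alpha)=1-w^2,\qquad w=\frac{1+\rho}2\coth\frac{(1+\rho)s}2-\frac{1-\rho}2\coth\frac{(1-\rho)s}2, \tag{6}$$

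*with $w$ defined by continuity at $\rho=\pm1$. Hence $N_0(\alpha)=\alpha$. For $\rho\ne0$, $N'_\rho$ decreases strictly from $1$ to $(1-\rho^2)^+$. For $\rho>0$,*

$$N_\rho(\alpha)<N_{-\rho}(\alpha)<\alpha.$$

In other words, $\alpha v$ logged observations are worth $N_\rho(\alpha)v$ unconfounded ones, and (6) is the value of the next one. Exaggeration is less harmful than attenuation of the same size, but it is never helpful.

**Corollary 2.** *Let $\rho\ne0$, and scale both data sets with $\gamma>0$ fixed. In the limit of Theorem 2:*

1. *If $\rho^2+\gamma\le1$, OM is better at every sample size.*
2. *If $\gamma\ge1$, EM is better at every sample size.*
3. *Otherwise the curves cross exactly once, with OM ahead before the crossing and EM ahead after it.*

For example, take $\rho=-3$, so that fitted differences converge to four times the true ones. With $k=\exp(2s)$, (5) gives

$$Q=\frac{k-1}{k+3},\qquad \alpha=\frac{k^2-1}{64}+\frac{k-1}{16}-\frac{3\log k}{32}.$$

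Reaching 50%, 90%, and 99% of the attainable gain takes about 1.4, 5.5, and 50 times as many observations as it would without confounding.

## 5. Investing in a Small Pilot

By (3), the confounding enters through one number, $\ell=-\rho|\theta|$. Choose any ranking $u$. Log $k$ individuals under $u$ and $k$ under $-u$, and let $\hat\ell$ be the average of the deployed score times $Z$. Then run (2) with $X_tZ_t$ replaced by $X_tZ_t-\hat\ell u_{t-1}$.

**Proposition 2.** *(a) Under Assumptions 1–3, conditionally on the pilot, Theorem 1 holds with the same $\Gamma$ and with $\rho$ replaced by $\rho'=(\hat\ell-\ell)/|\theta|$. Moreover,*

$$\mathbb E[\rho'^2]\le\frac{\sup_u\mathbb E_u[(u^\top XZ)^2]}{2k|\theta|^2}.$$

*(b) Under Assumption 4, suppose $\|u\|_\infty\to0$ and $kd/v\to\infty$. For every $\rho$, the corrected model has the unconfounded learning curve $N_0$.*

A pilot of fixed size therefore leaves an expected efficiency loss of $O(1/k)$, however long the system runs. In part (b), learning the ranking takes on the order of $v$ observations, whereas the pilot needs little more than $v/d$.

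## 6. Discussion

### 6.1. Practical Implications

Exaggeration helps when the logs come from a policy that already knows the ranking. When the policy is still learning, the same confounding reinforces its errors, and the gain in margin is more than offset. A practitioner comparing OM with EM should therefore ask which model generated the logs. By Corollary 2, an early lead for OM need not last, even when the two data sets grow in proportion.

### 6.2. Limitations and Future Developments

The results concern estimator (2), a linear CATE, and selection that depends on the features only through the score. If some features influence selection through another channel, they add a bias that retraining need not remove. We have not analyzed forests or other flexible learners, and Proposition 1(b) suggests that models fitted separately by segment can lock in their mistakes. Extending the exchange rate to such learners, and testing it on field data, remain open.

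## Appendix A. Proof of Theorem 1

Put $\lambda=-\rho$, $S_0=\hat\theta_0/|\theta|$, and $S_n=n\hat\theta_n/|\theta|$. Let $\mathbb E_n$ denote expectation given the first $n$ individuals. By (3),

$$\Delta_{n+1}:=S_{n+1}-S_n=e+\lambda u_n+\epsilon_{n+1},\qquad \mathbb E_n\epsilon_{n+1}=0. \tag{A.1}$$

We use the following facts.

- The conditional moments of $\epsilon_{n+1}$ of each order are uniformly bounded.
- Its conditional covariance is $\Sigma(u_n)$, where $\Sigma(u)=|\theta|^{-2}\mathrm{Cov}_u(XZ)$. Conditioning on $(X,\xi)$ shows that $\Sigma(u)\succeq cI$.
- $\Sigma$ is continuous by dominated convergence, because $u^\top X$ and $\xi$ have no atoms and $\mu$ has countably many jumps.
- $S_n\ne0$ almost surely, because $X_{n+1}Z_{n+1}$ is almost surely not a multiple of $u_n$.

Let $M_n=\sum_{t\le n}\epsilon_t$. Burkholder's inequality gives $\mathbb E|M_n-M_k|^p\le C_p(n-k)^{p/2}$ for $p\geq 2$. By Borel–Cantelli, $M_n=O(n^{2/3})$ and $\Delta_n=O(n^{1/10})$ almost surely. Constants in almost-sure bounds may be random.

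Write $R_n=|S_n|$, $x_n=e^\top S_n$, and $y_n=PS_n$. We use the parabolic coordinates of classical mechanics,

$$V_n=R_n+x_n=R_n(1+Q_n),\qquad W_n=R_n-x_n=R_n(1-Q_n).$$

We have $R_{n+1}=R_n+u_n^\top\Delta_{n+1}+I_{n+1}$, where

$$0\le I_{n+1}\le\min\{2|\Delta_{n+1}|,\ |\Delta_{n+1}|^2/(2R_n)\}.$$

Consequently,

$$V_{n+1}=V_n+(1+\lambda)V_n/R_n+(u_n+e)^\top\epsilon_{n+1}+I_{n+1}, \tag{A.2}$$

$$W_{n+1}=W_n-(1-\lambda)W_n/R_n+(u_n-e)^\top\epsilon_{n+1}+I_{n+1}, \tag{A.3}$$

$$y_{n+1}=g_ny_n+P\epsilon_{n+1},\qquad g_n=1+\lambda/R_n. \tag{A.4}$$

**Lemma A.1.** *Let $\lambda>0$ and $\Pi_n=\prod_{k<n}g_k$. Almost surely on the event $\{\liminf n\lambda/R_n>1/2\}$, the sequence $y_n/\Pi_n$ does not tend to zero.*

**Proof.** Let $\omega_n=y_n/|y_n|$, or a fixed unit vector orthogonal to $e$ if $y_n=0$. Since $g_n\ge1$,

$$|y_{n+1}|\ge\omega_n^\top y_{n+1}\ge|y_n|+\omega_n^\top\epsilon_{n+1}.$$

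So $|y_n|$ dominates a martingale whose increments have conditional variances at least $c$ and bounded conditional fourth moments. For such a martingale, the limit superior after division by $\sqrt n$ is almost surely $+\infty$. This follows from the law of the iterated logarithm of Stout (1970), after truncating the $n$th increment at $n^{1/3}$ and recentering. Hence $\limsup|y_n|/\sqrt n=\infty$.

Fix $a>1/2$, $n_0\geq1$, and $K>0$. Let $\nu<\infty$ be the first $n\ge n_0$ with $|y_n|\ge K\sqrt n$. Put $\tilde g_j=\max\{g_j,1+a/j\}$ and

$$J=\sum_{k>\nu}P\epsilon_k\Big/\prod_{j=\nu}^{k-1}\tilde g_j.$$

The weights are predictable, so $\mathbb E_\nu|J|^2\le C_a\sum_{k>\nu}(\nu/k)^{2a}\le C_a'\nu$. Chebyshev's inequality gives $\mathbb P[y_\nu+J=0]\le C_a'/K^2$.

On the event that $g_j\ge1+a/j$ for all $j\ge n_0$, (A.4) gives $\Pi_\nu y_n/\Pi_n\to y_\nu+J$. Letting $K\to\infty$ shows that this event meets $\{y_n/\Pi_n\to0\}$ in a null set. Take the union over $n_0$ and rational $a$. □

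**Lemma A.2.** *If $\lambda>-1$, there is $\delta>0$ such that, almost surely, $u_n=e+O(n^{-\delta})$ and $R_n=(1+\lambda)n+O(n^{1-\delta})$.*

**Proof.** By (A.1), $R_n\le(1+|\lambda|)n+O(n^{2/3})$. We first show that $\liminf V_n/n>0$. For $|\lambda|<1$, this follows from $x_n\ge(1-|\lambda|)n-o(n)$.

For $\lambda\ge1$, the bound on $R_n$ and (A.2) give

$$\frac{V_{n+1}}{n+1}\ge\frac{V_n}n-O(n^{-4/3})+\frac{(u_n+e)^\top\epsilon_{n+1}}{n+1}.$$

The last two terms have convergent sums and $V_n/n$ is bounded, so $V_n/n$ converges.

Suppose the limit is zero. Summing (A.2) gives $\sum_{t<n}(1+Q_t)=o(n)$. Then $x_n=(1-\lambda)n+o(n)$ and $R_n=(\lambda-1)n+o(n)$, so $\liminf n\lambda/R_n>1$. It follows that $\Pi_n/n\to\infty$ and $y_n/\Pi_n\to0$. By Lemma A.1, this has probability zero.

Next let $z(S)=PS/(|S|+e^\top S)$ and $z_n=z(S_n)$. The norm of $z_n$ is the tangent of half the angle between $u_n$ and $e$, so $|u_n-e|\le2|z_n|$. The map $z$ is homogeneous of degree zero, with $Dz(S)S=0$ and $Dz(S)e=-z(S)/|S|$. Because $V_n$ and $R_n$ both have order $n$, Taylor's theorem gives

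$$z_{n+1}=(1-1/R_n)z_n+Dz(S_n)\epsilon_{n+1}+O(n^{-9/5}),\qquad \|Dz(S_n)\|=O(1/n).$$

Choose $0<\delta<\min\{1/3,\,1/(1+|\lambda|)\}$. Then $\tilde z_n=n^\delta z_n$ eventually satisfies

$$\tilde z_{n+1}=(1-a_n)\tilde z_n+\zeta_{n+1},\qquad c/n\le a_n\le1.$$

The series $\sum\zeta_n$ converges: its martingale part has summable conditional variances, and the rest is absolutely summable. With $t_n=\sum_{k>n}\zeta_k\to0$,

$$\tilde z_{n+1}+t_{n+1}=(1-a_n)(\tilde z_n+t_n)+a_nt_n.$$

Since $\sum a_n=\infty$, we get $\tilde z_n\to0$. Summing (A.1) now gives the estimate for $R_n$. □

This proves part (a).

**Limit laws in (b) and (c).** Let $a=\lambda/(1+\lambda)$. By Lemma A.2, $g_n=1+a/n+O(n^{-1-\delta})$. Put $L_n=\sum_{k\le n}k^{-a}P\epsilon_k$ and $D_n=n^{-a}y_n-L_n$. By (A.4),

$$|D_{n+1}-D_n|\le Cn^{-1-\delta}(|D_n|+|L_n|).$$

Burkholder's inequality and Borel–Cantelli give $L_n=O(n^{(1/2-a)^++\delta/2})$. By the discrete Gronwall inequality, $D_n=o(n^{1/2-a})$ if $a<1/2$, and $D_n$ converges if $a\ge1/2$.

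We have $P\Sigma(u_n)P\to\Gamma$. For $a\le1/2$, the moment bounds give Lyapunov's condition, so the martingale central limit theorem applies to $L_n$. There are three cases.

- If $|\lambda|<1$, then $a<1/2$ and $y_n/\sqrt n\Rightarrow\mathcal N(0,\Gamma/(1-2a))$, where $1/(1-2a)=(1+\lambda)/(1-\lambda)$.
- If $\lambda=1$, then $y_n/\sqrt{n\log n}\Rightarrow\mathcal N(0,\Gamma)$.
- If $\lambda>1$, then $L_n$ converges, and so does $n^{-a}y_n$. Since $\Pi_n/n^a$ has a finite positive limit and $n\lambda/R_n\to a>1/2$, Lemma A.1 shows that the limit is nonzero.

Dividing by $R_n\sim(1+\lambda)n$ gives the stated limits for $Pu_n$.

**Expected shortfall in (b).** Since $(1-Q_n)(1+Q_n)=|Pu_n|^2$, it suffices to show that $n(1-Q_n)$ is bounded in $L^2$. Square (A.3), and use $|u_n-e|^2=2W_n/R_n$ and $I_{n+1}^2\le|\Delta_{n+1}|^3/R_n$:

$$\mathbb E_n[W_{n+1}^2]-W_n^2\le\frac{-2(1-\lambda)W_n^2+CW_n+C}{R_n}\le\frac{-(1-\lambda)W_n^2+C'}{R_n}.$$

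The left side is also at most a constant, because $W_n\le2R_n$ and $I_{n+1}\le2|\Delta_{n+1}|$.

The event $\mathcal G_n=\{(1-|\lambda|)n/2\le R_n\le3n\}$ fails with probability $O(n^{-p})$ for every $p$, and $\mathbb EW_n^4=O(n^4)$. Hence

$$\mathbb EW_{n+1}^2\le\Big(1-\frac{1-\lambda}{3n}\Big)\mathbb EW_n^2+\frac Cn,$$

so $\mathbb EW_n^2$ is bounded. Finally, $n(1-Q_n)\le CW_n+2n\mathbf 1[\mathcal G_n^c]$.

**Part (d).** For $\rho\ge1$,

$$\mathbb E_n[R_{n+1}^2]-R_n^2=2(x_n-\rho R_n)+\mathbb E_n|\Delta_{n+1}|^2\le C.$$

Thus $\mathbb ER_n^2=O(n)$. The displayed claim follows from the identity $\rho\sum_{t<n}u_t-ne=S_0-S_n+M_n$.

It remains to prove the lower bound at $\rho=1$. Put $m_n=e^\top M_n$. The sum $A_n=\sum_{t<n}(1-Q_t)=x_n-x_0-m_n$ is nonnegative, so $A_n\ge m_n^--x_n^--|x_0|$. By Hölder's inequality,

$$2\,\mathbb Em_n^-=\mathbb E|m_n|\ge(\mathbb Em_n^2)^{3/2}(\mathbb Em_n^4)^{-1/2}\ge c\sqrt n.$$

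While $x_t<0$, its drift $1-Q_t$ is at least one. Looking back to the last time at which $x_t\ge0$, or to time zero if there is none, gives

$$x_n^-\le|x_0|+1+\sum_{j=1}^n\big(|m_n-m_{n-j}|-j\big)^+.$$

By the eighth-moment bound, the $j$th term has mean at most $Cj^4/j^7$. Hence $\mathbb Ex_n^-=O(1)$ and $\mathbb EA_n\ge c\sqrt n/2-C$. □

**Proof of Corollary 1.** Part (b) with $\rho=0$ shows that EM's expected shortfall is asymptotic to $v_E/(2n_E)=v/(2\gamma n)$. For $|\rho|<1$, compare this with part (b). For $\rho\le-1$, part (c) and Fatou's lemma give $n\,\mathbb E[1-Q_n]\to\infty$. □

## Appendix B. Proof of Theorem 2

We keep the notation $S_n,\Delta_n,R_n,x_n$, and $\lambda=-\rho$. Now $M_n$ denotes the martingale part of $S_n$, and constants do not depend on $d$.

**Step 1: One-step estimates.** We claim that, uniformly in the state,

$$|\mathbb E_n\Delta_{n+1}-e-\lambda u_n|\le C\|u_n\|_\infty+o(1), \tag{B.1}$$

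$$\big|\mathbb E_n|\Delta_{n+1}|^2/v-1\big|\le C\|u_n\|_\infty+o(1),\qquad c\le\mathbb E_n|\Delta_{n+1}|^2/v\le C, \tag{B.2}$$

$$\mathbb E_n(\omega^\top\Delta_{n+1})^4\le C(v/d)^2\quad\text{for every unit vector }\omega. \tag{B.3}$$

The Berry–Esseen bounds say that the Kolmogorov and Wasserstein distances between $u^\top X$ and $G$ are at most $C\sum_j|u^{(j)}|^3\le C\|u\|_\infty$, where superscripts denote coordinates.

Under $u$, the mean increment is $e+\mathbb E[XB^\circ(u^\top X)]$. A Taylor expansion in the $j$th coordinate gives

$$\mathbb E[X^{(j)}B^\circ(u^\top X)]=u^{(j)}\,\mathbb E[(B^\circ)'(u^\top X)]+O\big((u^{(j)})^2\big).$$

The vector of remainders has norm $O(\|u\|_\infty)$. Since $(B^\circ)'$ is Lipschitz and $\mathbb E[(B^\circ)'(G)]=\mathbb E[GB^\circ(G)]=\lambda$, we obtain (B.1).

Next, $\mathbb E_uZ^2=\sigma^2\mathbb E\chi(u^\top X)+o(1)$. By Cauchy–Schwarz, $\mathbb E_u[|X|^2Z^2]/d=\mathbb E_uZ^2+O(d^{-1/2})$. The function $\chi$ is at least four and has bounded variation, which gives (B.2).

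Finally, $\omega^\top X$ and $Z$ have bounded eighth moments and $v/d\asymp\eta^{-2}$, which gives (B.3).

**Step 2: The martingale terms vanish.** Fix $A>0$ and consider $n\le Av$. By Step 1, $\mathbb ER_n^2\le Cv^2$ and $\mathbb E|\Delta_n|^4\le Cv^2$. Let $M_n'$ be the martingale part of $R_n^2$. The Doob and Burkholder inequalities give

$$\mathbb E\max_n(e^\top M_n)^2\le\frac{Cv^2}d,\qquad \mathbb E\max_n\|M_n\|_\infty^4\le\frac{Cv^4}d,\qquad \mathbb E\max_n(M_n')^2\le Cv^4\Big(\frac1d+\frac1v\Big).$$

So every subsequence has a further subsequence along which, almost surely, $e^\top M_n/v$, $\|M_n\|_\infty/v$, and $M_n'/v^2$ vanish uniformly. Fix such a realization.

**Step 3: The limit equations.** At $n=\lfloor\alpha v\rfloor$, consider

$$x_n/v,\qquad R_n^2/v^2,\qquad v^{-1}\sum_{t<n}\|u_t\|_\infty.$$

By Step 1 and Gronwall's inequality, these functions of $\alpha$ are bounded and, up to uniform $o(1)$ errors, uniformly Lipschitz. They therefore have uniform limit points. Let $(x,q,H)$ be one. It starts at zero because $|S_0|=O(1/\eta)=o(v)$.

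The lower bound in (B.2) gives $q'\ge c-C\sqrt q$ almost everywhere. Hence $q(\alpha)\ge c'\min\{\alpha,1\}$, and $1/R$ is integrable, where $R=\sqrt q$.

By (B.1),

$$\|S_n\|_\infty\le n\|e\|_\infty+\|M_n\|_\infty+C\sum_{t<n}\|u_t\|_\infty+o(v).$$

Dividing by $R_n$ and passing to the limit gives $H'\le CH/R$ almost everywhere. As $H(0)=0$, Gronwall's inequality gives $H\equiv0$. The accumulated errors in (B.1) and (B.2) thus vanish, and

$$x'=1+\lambda x/R,\qquad q'=2x+2\lambda R+1. \tag{B.4}$$

**Step 4: Solution.** Set $V=R+x$, $W=R-x$, and $s=\int_0^\alpha R^{-1}$. Then (B.4) separates:

$$\frac{dV}{ds}=(1+\lambda)V+\frac12,\qquad \frac{dW}{ds}=(\lambda-1)W+\frac12,\qquad \frac{d\alpha}{ds}=\frac{V+W}2.$$

With zero initial values, the only solution is the one in (5). The limit point is therefore unique, and $Q_{\lfloor\alpha v\rfloor}\to x/R$ in probability. Since $x>0$ and $N_\rho=x^2/(R^2-x^2)$, this is the stated limit. Also, $V/W\to1$ as $s\to0$, so $N_\rho(0+)=0$.

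**Step 5: Shape.** Let $p=q-x^2=VW$. By (B.4), $p'=1+2\lambda p/R$. The terms in $\lambda$ cancel in the derivative of $x^2/p$:

$$N_\rho'=\frac{2x}p-\frac{x^2}{p^2}=1-\Big(\frac xp-1\Big)^2.$$

Let $\kappa_s(a)=(a/2)\coth(as/2)$, with $\kappa_s(0)=1/s$. Using $a/(\exp(as)-1)=\kappa_s(a)-a/2$, we find

$$\frac xp-1=\frac1{2W}-\frac1{2V}-1=\kappa_s(1+\rho)-\kappa_s(1-\rho)=w.$$

This proves (6).

The function $w$ is odd in $\rho$. It tends to zero as $s\to0$ and to $(|1+\rho|-|1-\rho|)/2$ as $s\to\infty$. The derivative

$$\partial_s\kappa_s(a)=-\frac{(a/2)^2}{\sinh^2(as/2)}$$

is strictly increasing in $|a|$. So for $\rho\ne0$, $|w|$ increases strictly from zero to $\min\{|\rho|,1\}$.

Finally, $V+W=\int_0^s\exp(-\rho t)\cosh t\,dt$. For $\rho>0$, a given $\alpha$ is therefore reached at a smaller $s$ under $-\rho$ than under $\rho$. This gives $N_\rho'<N_{-\rho}'<1$, and integrating completes the proof. □

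**Proof of Corollary 2.** When $n/v\to\alpha$, we have $n_E/v_E\to\gamma\alpha$. So OM is better exactly when $N_\rho(\alpha)/\alpha>\gamma$. By Theorem 2, this ratio decreases continuously and strictly from $1$ to $(1-\rho^2)^+$ and attains neither value. □

## Appendix C. Proofs of the Propositions

**Proof of Proposition 1.** (a) Suppose that $\mathbb E[PX\mid e^\top X]=0$ for every unit vector $e$. Then the gradient of the characteristic function of $X$ is everywhere radial. That function is thus constant on spheres, and $X$ is spherical. This is the characterization of Eaton (1986).

Hence there are a unit vector $e$ and a bounded, continuous, nondecreasing $\psi$ with $\mathbb E[PX\,\psi(e^\top X)]\ne0$. Let $\theta$ be any positive multiple of $e$. Take $\xi$ standard normal, $f=\phi_0=0$, $\phi_1(\xi)=-\xi$, and independent normal outcome noise. Then $B=-\varphi(\mu)/\Phi(\mu)$, where $\varphi$ and $\Phi$ are the normal density and distribution function. The map $-\varphi/\Phi$ is an increasing homeomorphism from $\mathbb R$ onto $(-\infty,0)$. So some bounded, continuous, nondecreasing $\mu$ makes $B-\psi$ constant.

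On the event $\{u_n\to e\}$, the martingale strong law shows that $\hat\theta_n$ converges and that $P\hat\theta_n\to\mathbb E[PX\,\psi(e^\top X)]\ne0$. But $P\hat\theta_n=|\hat\theta_n|Pu_n\to0$ on that event, so the event is null.

(b) Take $e=1$ and $S_0<0$. While $S_n<0$, its increments are those of a random walk with mean step $1+\rho<0$. With positive probability, such a walk never rises above its starting point. □

**Proof of Proposition 2.** (a) By (3), $\mathbb E_{\pm u}[\pm u^\top XZ]=\pm\theta^\top u+\ell$. Thus $\hat\ell$ is unbiased, and independence gives the variance bound. Given the pilot, the corrected process satisfies (A.1) with $\lambda=-\rho'$ and the same noise distribution at each ranking. Appendix A applies unchanged.

(b) By (B.1) and (B.3), $\hat\ell/\eta$ has mean $-\rho+o(1)$ and variance $O(v/(dk))$. It therefore tends to $-\rho$ in probability. Conditionally on pilots along which this convergence holds, the corrected increments satisfy (B.1)–(B.3) with $\lambda=0$. Steps 2–4 of Appendix B use only these estimates. □
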